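\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{Flat quantile curves and the attainable rates in quantile regression with normal measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a parametric model for one conditional quantile in which covariates $X$ carry normal errors of known covariance and further covariates $Z$ are observed exactly. The quantile function is entire in $X$ with a uniform exponential growth bound, $X$ has a sub-Gaussian density, and the distribution function of the regression error is nondegenerate and has $\alpha\ge2$ bounded derivatives. We prove lower and upper bounds in terms of one functional, which counts only those values of $Z$ at which the quantile curve is nearly flat in $X$. For analytic models that are linear in the parameter, with a scalar continuous $Z$, the bounds give the exponent of the optimal rate in closed form. It can lie strictly between $0$ and $1/2$. In the linear model with all $X\times Z$ interactions, suppose that the slope of the $d$ mismeasured covariates passes transversally through zero inside the support of a continuous $Z$. The minimax rate for the coefficient vector is then exactly
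\[
n^{-(\alpha-1)/(2\alpha+d)}(\log n)^{-\alpha(d+2)/(4\alpha+2d)}.
\]
A trimmed corrected score attains it, and is asymptotically normal after slight undersmoothing. In this model the logarithmic rates of normal deconvolution can therefore be beaten by a power of $n$, while the root-$n$ rate asserted by Li, Ma and Wang (2026) cannot hold uniformly.
\end{abstract}

\section{Introduction}

A model for one conditional quantile leaves the rest of the response distribution free. This freedom becomes costly when a covariate is measured with error. In mean regression with a smooth regression function, normal measurement error can often be removed from the estimating function exactly \citep{stef}. The quantile estimating function has a jump, and the location of the jump depends on the unobserved covariate.

Several ways around the jump have been proposed. \citet{he} assume that the regression and measurement errors are jointly spherical. \citet{wei} model all quantile levels at once, and \citet{firpo} estimate the conditional density of the latent covariate by deconvolution. \citet{wsz} smooth the check loss of a linear model and then correct the smoothed loss. \citet{lmw} carry smoothing and correction over to a general nonlinear function $m(X,Z,\beta)$ of mismeasured covariates $X$ and exact covariates $Z$, at a single quantile level. They assert that their estimator is root-$n$ consistent and asymptotically normal.

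Deconvolution theory suggests a very different answer. With normal errors and finite smoothness, densities can be estimated only at logarithmic rates \citep{ch,fan}; for marginal distribution functions and quantiles see \citet{hl} and \citet{drt}. Faster rates are known when errors shrink with the sample size. \citet[Theorem 3.2]{dm} obtain polynomial rates for a density when polynomially many observations have polynomially small error variance. Small-variance expansions are used by \citet{chesher} for quantile regression and by \citet{ez} for differentiable moment conditions.

We show that in the model of \citet{lmw}, with a fixed error variance, the optimal rate can be a power of $n$ strictly slower than $n^{-1/2}$. Consider
\[
Y=\beta_0+\beta_1X+\beta_2Z+\beta_3XZ+\epsilon,
\]
where $Z$ is uniform on $[-1,1]$ and the conditional density of $\epsilon$ has two bounded derivatives. Under the conditions of Section \ref{sec:theory}, the parameter space splits into two open regions and their common boundary. Where $|\beta_1|>|\beta_3|$, no estimator converges uniformly faster than $(\log n)^{-3/2}$. Where $|\beta_1|<|\beta_3|$, the minimax rate for $(\beta_0,\dots,\beta_3)$ is exactly
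\[
n^{-2/7}(\log n)^{-9/14}.
\]
The reason is that the measurement error enters the residual multiplied by the slope $\beta_1+\beta_3Z$. If the slope changes sign, a thin layer of observations has almost uncontaminated residuals, and this layer determines every coefficient.

Theorems \ref{th:lower} and \ref{th:upper} turn this into a general principle for nonlinear models. Suppose two quantile curves are at distance $\delta$ at a given $z$. That value of $z$ helps to distinguish them only if their variation in $x$ is at most $\delta^{1/\alpha}$, up to a logarithmic factor, and it then contributes information of order $\delta^2$. Theorem \ref{th:exp} computes the resulting exponent for analytic models that are linear in $\beta$, with scalar $Z$. Theorem \ref{th:int} gives the exact rate and a normal limit in the interaction model. We know of no earlier result that gives a polynomial minimax rate in this problem with fixed normal errors, one quantile restriction and finite smoothness.

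The nearest antecedent of the mechanism is the result of \citet{dm}. Here the small variances are produced by the regression function, and their location is unknown. Estimation from thin sets of covariate values also occurs in \citet{kt} and \citet{gp}. Our lower bound adapts the oscillating alternatives of \citet{ch} and \citet{fan}, which must now preserve a parametric quantile at every covariate value. Our upper bounds use the complex correction of \citet{stef}, as \citet{lmw} do, together with the band-limited smoothing of \citet{wsz} and estimation by pairwise comparisons \citep{bbs,ll}.

\section{Methods}
\subsection{Model and method}\label{sec:model}

Let
\begin{equation}\label{eq:model}
Y=m(X,Z,\beta)+\epsilon,\qquad W=X+\Sigma^{1/2}U .
\end{equation}
Here $X\in\R^d$, the vector $Z$ has law $Q$, and $\beta$ lies in a compact set $\cB\subset\R^p$. The $\tau$th quantile of $\epsilon$ given $(X,Z)$ is zero for one fixed $\tau\in(0,1)$. The vector $U\sim N(0,I)$ is independent of $(X,Z,\epsilon)$, and $\Sigma$ is known and positive definite. The data are $n$ independent copies of $(W,Z,Y)$.

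Write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|$ for the $L^2$ norm of a function of $x\in[0,1]^d$. The variation of a quantile curve and the distance between two curves are
\[
s_\beta(z)=\|m(\cdot,z,\beta)-m(0,z,\beta)\|,\qquad
\delta_{\beta\beta'}(z)=\|\Delta_{\beta\beta'}(\cdot,z)\|,
\]
where $\Delta_{\beta\beta'}(x,z)=m(x,z,\beta')-m(x,z,\beta)$. Fix an integer $\alpha\ge2$, which will be the smoothness of the distribution function of $\epsilon$. Our bounds are stated through
\begin{equation}\label{eq:info}
I_\lambda(\beta,\beta')=E\big[\delta_{\beta\beta'}(Z)^2\,\one\{s_\beta(Z)\le\lambda\,\delta_{\beta\beta'}(Z)^{1/\alpha}\}\big].
\end{equation}

We recall the correction of \citet{stef}. Let $g$ be entire on $\mathbb C^d$, real on $\R^d$ and bounded by $C\exp(C|x|)$. Put $g^*(w)=Eg(w+\ii\Sigma^{1/2}V)$, where $V\sim N(0,I)$ is independent of all other variables. Then $g^*$ is real on $\R^d$ and
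\begin{equation}\label{eq:cancel}
Eg^*(x+\Sigma^{1/2}U)=g(x).
\end{equation}
Indeed, the law of $U+\ii V$ is unchanged by multiplication by $\exp(\ii\vartheta)$, and averaging over $\vartheta$ gives $g(x)$ by the mean value property.

A smoothed indicator composed with a nonlinear $m$ generally grows too fast for \eqref{eq:cancel}. We therefore interpolate between indicators whose thresholds do not involve $x$. Let $\ell_0,\dots,\ell_{\alpha-1}$ be the Lagrange polynomials for the nodes $0,\dots,\alpha-1$. Set $u_\beta(x,z)=\{m(x,z,\beta)-m(0,z,\beta)\}/s_\beta(z)$, with $u_\beta=0$ if $s_\beta(z)=0$, and define
\[
\psi_\beta(x,y,z)=\tau-\sum_{j=0}^{\alpha-1}\ell_j\{u_\beta(x,z)\}\,\one\{y\le m(0,z,\beta)+js_\beta(z)\}.
\]
For constants $\lambda,c_0>0$ fixed in Appendix \ref{app:upper}, let
\begin{align*}
J_{\beta\beta'}&=\one\{s_\beta(Z)\le\lambda\delta_{\beta\beta'}(Z)^{1/\alpha}\}\,\delta_{\beta\beta'}(Z)^2,\\
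T_{\beta\beta'}&=\one\{s_\beta(Z)\le\lambda\delta_{\beta\beta'}(Z)^{1/\alpha}\}\,\{\Delta_{\beta\beta'}(\cdot,Z)\psi_\beta(\cdot,Y,Z)\}^*(W),\\
\Lambda_{\beta\beta'}&=(T_{\beta\beta'}-2c_0J_{\beta\beta'})-(T_{\beta'\beta}-2c_0J_{\beta'\beta}).
\end{align*}
A large value of $\Lambda_{\beta\beta'}$ is evidence for $\beta'$ against $\beta$. Take a $1/n$-net $\cB_n\subset\cB$ with $O(n^p)$ points. Let $B$ be the least odd integer exceeding $8\log(n\,\#\cB_n)$, and form $B$ disjoint blocks of $\lfloor n/B\rfloor$ observations. Writing $\widehat\Lambda_{\beta\beta'}$ for the median of the block averages of $\Lambda_{\beta\beta'}$, we define
\begin{equation}\label{eq:pilot}
\widetilde\beta\in\arg\min_{\beta\in\cB_n}\max_{\beta'\in\cB_n}\widehat\Lambda_{\beta\beta'}.
\end{equation}
This estimator needs no knowledge of $Q$ or of where the true curve is flat.

\subsection{Theory}\label{sec:theory}

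Let $F(e\mid x,z)$ be the conditional distribution function of $\epsilon$, with derivatives taken in $e$. We use the following conditions, with fixed constants $K$ and $L$.
\begin{itemize}
\item[(C1)] The function $m$ is measurable and extends to an entire function of $x$. For all $z,\beta,\beta'$, both $g=m(\cdot,z,\beta)-m(0,z,\beta)$ and $g=\Delta_{\beta\beta'}(\cdot,z)$ satisfy $|g(x)|\le K\|g\|\exp(K|x|)$ on $\mathbb C^d$. Also $s_\beta(z)\le K$ and $\delta_{\beta\beta'}(z)\le K|\beta-\beta'|$.
\item[(C2)] Given $Z=z$, $X$ has a density bounded by $L\exp(-|x|^2/L)$.
\item[(C3)] The derivatives of $F(\cdot\mid x,z)$ of orders $1,\dots,\alpha$ are continuous and bounded in absolute value by $L$. Moreover $F(0\mid x,z)=\tau$, $F'(0\mid x,z)>0$ and $\pr\{F'(0\mid X,Z)\ge1/L\mid Z=z\}\ge1/L$.
\item[(C4)] $Z$ takes values in $[-1,1]^q$ and has a density there that is bounded away from zero and infinity.
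\end{itemize}

Condition (C1) is a quantitative form of the analyticity assumed by \citet{lmw}. By equivalence of norms, its growth bound holds if all curves lie in one finite-dimensional space of entire functions of exponential type, such as the polynomials of a given degree. It also holds for $\beta_0+\beta_1\sin(\beta_2x)$. There each $g$ solves a monic fifth-order linear differential equation with constant coefficients in a bounded set, so compactness bounds its initial values by a multiple of $\|g\|$ and Gronwall's inequality applies. The condition excludes $\log x$. Conditions (C2) and (C3) allow heteroscedasticity and require no smoothness in $x$ or $z$. Condition (C4) is used only for explicit rates.

For a given $Q$, let $\cP(\beta)$ be the set of laws satisfying \eqref{eq:model}, (C2) and (C3). Throughout, $L$ exceeds a constant depending on $(d,\alpha,\tau,K)$; only the lower bounds need this. In the next two theorems, constants depend only on $d,\alpha,\tau,K,L,\Sigma$ and $\cB$.

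\begin{theorem}\label{th:lower}
Assume (C1). There are $c_1,C_1>0$ such that the following holds with $\lambda_n=C_1\log n$, and also with $\lambda_n=C_1(\log n)^{1/2}$ if $m$ is affine in $x$. For every $Q$, every $n\ge8$ and all $\beta,\beta'\in\cB$ with $|\beta-\beta'|\le c_1$, there are $P\in\cP(\beta)$ and $P'\in\cP(\beta')$ under which the laws of the observed sample are within total variation distance
\[
\{nI_{\lambda_n}(\beta,\beta')/4+1/n\}^{1/2}.
\]
In particular, if $I_{\lambda_n}(\beta,\beta')\le1/(2n)$, every estimator has error at least $|\beta-\beta'|/2$ with probability at least $1/4$ under $P$ or under $P'$.
\end{theorem}

\begin{theorem}\label{th:upper}
Assume (C1). There are $\lambda_0,C_2,n_0>0$ such that, for $n\ge n_0$, every $Q$, every $\beta\in\cB$ and every $P\in\cP(\beta)$, the estimator \eqref{eq:pilot} satisfies
\[
\pr\{I_{\lambda_0}(\beta,\widetilde\beta)\le C_2(\log n)/n\}\ge1-1/n .
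\]
\end{theorem}

Appendices \ref{app:lower} and \ref{app:upper} contain the proofs. The two theorems involve the same functional. They differ by logarithmic factors in $\lambda$ and in the level $1/n$.

We now evaluate the functional. Let $q=1$ and $m(x,z,\beta)=\beta\T\phi(x,z)$, with $\phi$ real analytic on a neighborhood of $[0,1]^d\times[-1,1]$. Fix an interior point $\beta$ of $\cB$ such that $s_\beta$ is not identically zero. Then $s_\beta$ has finitely many zeros $z_i$ in $[-1,1]$, and $s_\beta(z)\asymp|z-z_i|^{r_i}$ near $z_i$ for an integer $r_i\ge1$. For $v\in\R^p$, let $j_i(v)\in\{0,1,\dots,\infty\}$ be the order to which $\|v\T\phi(\cdot,z)\|$ vanishes at $z_i$. Put
\begin{equation}\label{eq:kappa}
\kappa=\min_{v\ne0}\ \max_i\ \frac{\{\alpha r_i-j_i(v)\}_+}{2\alpha r_i+1},
\end{equation}
with $\kappa=0$ if $s_\beta$ has no zero.

\begin{theorem}\label{th:exp}
In this setting, assume (C1) and (C4). There are $c,C>0$, which may depend on $\beta$, $\phi$ and $Q$, such that for all large $n$:
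\begin{itemize}
\item[(i)] under every $P\in\cP(\beta)$, $|\widetilde\beta-\beta|\le C\{(\log n)/n\}^{\kappa}$ with probability at least $1-1/n$;
\item[(ii)] there is a $\beta_n\in\cB$ with $|\beta_n-\beta|=cn^{-\kappa}(\log n)^{-\alpha}$ such that every estimator has error at least $|\beta_n-\beta|/2$ with probability at least $1/4$ under some law in $\cP(\beta)\cup\cP(\beta_n)$.
\end{itemize}
\end{theorem}

Thus $\kappa$ is the optimal exponent at $\beta$, and the single estimator $\widetilde\beta$ attains it at every such $\beta$. See Appendix \ref{app:exp} for the proof.

\subsection{When the model is linear with interactions}\label{sec:int}

In the interaction model the logarithmic gap can be closed. Write $\bar x=(1,x\T)\T$, and similarly for other vectors. Let
\begin{equation}\label{eq:int}
m(x,z,\beta)=\beta\T(\bar x\otimes\bar z)=a(z)+b(z)\T x,\qquad b(z)=b_0+\Gamma z,
\end{equation}
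for $z\in[-1,1]^q$, so that $p=(d+1)(q+1)$. Condition (C1) holds, and $s_\beta(z)\asymp|b(z)|$. We add one condition.
\begin{itemize}
\item[(C5)] The set $\cB_0\subset\cB$ is compact and has nonempty interior. For every $\beta\in\cB_0$, the matrix $\Gamma$ has rank $d$, and $b(z_0)=0$ for some $z_0\in(-1,1)^q$.
\end{itemize}
For $d=1$, this says that the effect of $X$ takes both signs. For a sequence $\eta_n\in[1/\log n,1]$, define a trimming level and a bandwidth by
\[
t=\eta_n\{(\log n)^\alpha/n\}^{1/(2\alpha+d)},\qquad h=t\,\{5(2\alpha+d)|\Sigma|/\log n\}^{1/2}.
\]
Compute $\widetilde\beta$ from the first $n_1=\lceil n/\log n\rceil$ observations, and let $\widetilde a,\widetilde b$ be the corresponding coefficient functions. Of the remaining observations, keep those with $Z_i$ in
\[
\cT=\{z:|\widetilde b(z)|\le t\}.
\]
Sums over the retained observations are written $\sum_\cT$.

Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. Put $R=Y-\widetilde a(Z)-\widetilde b(Z)\T W$ and $\sigma^2=\widetilde b(Z)\T\Sigma\widetilde b(Z)$, and define
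\begin{align*}
\Psi_\sigma(e)&=\tau-\frac12+\frac1{2\pi}\int\frac{\sin(\omega e)}{\omega}\,\chi(h\omega)\exp(\sigma^2\omega^2/2)\,d\omega,\\
S&=\left\{\bar W\Psi_\sigma(R)+\binom{0}{\Sigma\widetilde b(Z)}\Psi_\sigma'(R)\right\}\otimes\bar Z .
\end{align*}
By Gaussian integration by parts, $S=g^*(W)$ for the smoothed quantile score $g(x)=\Psi_0\{Y-m(x,Z,\widetilde\beta)\}\,\bar x\otimes\bar Z$. With $\bar\Sigma=\mathrm{diag}(0,\Sigma)$ and $v^{\otimes2}=vv\T$, let
\begin{align*}
\widehat A&=\sum\nolimits_\cT\frac{\one\{|Y_i-\widetilde a(Z_i)|\le t\}}{2t}\,(\bar W_i^{\otimes2}-\bar\Sigma)\otimes\bar Z_i^{\otimes2},\\
\widehat\Omega&=\tau(1-\tau)\sum\nolimits_\cT(\bar W_i\otimes\bar Z_i)^{\otimes2}.
\end{align*}
The trimmed estimator is $\widehat\beta=\widetilde\beta+\widehat A^{-1}\sum_\cT S_i$, with $\widehat\beta=\widetilde\beta$ if $\widehat A$ is singular.

\begin{theorem}\label{th:int}
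In model \eqref{eq:int}, assume (C4) and (C5), and let
\[
\varrho_n=n^{-(\alpha-1)/(2\alpha+d)}(\log n)^{-\alpha(d+2)/(4\alpha+2d)}.
\]
\begin{itemize}
\item[(i)] There is a $c>0$ such that, for all large $n$ and every estimator $\check\beta$,
\[
\sup_{\beta\in\cB_0}\sup_{P\in\cP(\beta)}\pr(|\check\beta-\beta|\ge c\varrho_n)\ge1/4 .
\]
\item[(ii)] If $\eta_n=1$, then $|\widehat\beta-\beta|=O_p(\varrho_n)$.
\item[(iii)] If $\eta_n\to0$, then for every $v\ne0$,
\[
v\T(\widehat\beta-\beta)\big/(v\T\widehat A^{-1}\widehat\Omega\widehat A^{-1}v)^{1/2}\to N(0,1)\quad\text{in distribution},
\]
and the denominator is $O_p(\eta_n^{-(d+2)/2}\varrho_n)$.
\end{itemize}
Parts (ii) and (iii) hold uniformly over $\beta\in\cB_0$ and $P\in\cP(\beta)$.
\end{theorem}

The proof is in Appendix \ref{app:int}. The retained fraction of the sample is of order $t^d$, and by (i) the discarded observations cannot improve the rate. Since $\eta_n$ may tend to zero arbitrarily slowly, (iii) gives confidence intervals whose length exceeds $\varrho_n$ by at most an arbitrarily slowly growing factor.

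\section{Examples}

\subsection*{Example 1: the root-$n$ rate}

Assume (C1), and let $\beta$ be an interior point of $\cB$ with $Q(s_\beta=0)=0$. If $|\beta'-\beta|=Mn^{-1/2}$ for a fixed $M$, then
\[
nI_{\lambda_n}(\beta,\beta')\le K^2M^2\,Q\{s_\beta\le\lambda_n(KMn^{-1/2})^{1/\alpha}\}\to0 .
\]
By Theorem \ref{th:lower}, no estimator is root-$n$ consistent uniformly over $\cP(\beta')$ for $\beta'$ near $\beta$. If $s_\beta$ is bounded away from zero, then $I_{\lambda_n}(\beta,\beta')=0$ for $|\beta'-\beta|\le c\lambda_n^{-\alpha}$, and we recover the logarithmic barrier that deconvolution suggests. This applies to the quantile functions in Simulations 1--4 of \citet{lmw}.

Theorem 2.1 of \citet{lmw} is stated for a fixed law, so we also explain where its proof fails. It applies \eqref{eq:cancel} to squared moduli, which are not analytic, in arguing that the variance of the corrected score stays bounded as the bandwidth $h$ tends to zero. No corrected score has this property in their Simulation 1, where $Y=1+X+\epsilon$, $X$ is uniform on an interval and $\epsilon$ is normal.

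To see this, suppose that $S_h(W,Y)$ is bounded in $L^2$ along a sequence $h\to0$ and that $E(S_h\mid X,Y)\to\tau-\one(\epsilon<0)$ in probability. A weak limit $S_0$ then satisfies
\[
\int S_0(w,y)\varphi_\Sigma(w-x)\,dw=\tau-\one(y<1+x)
\]
for almost all $y$ and almost all $x$ in the interval, where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. For almost every $y$, the left side is a Gaussian factor times a convergent Laplace transform, so it is continuous in $x$ inside the interval. The right side jumps there for a set of $y$ of positive measure, a contradiction. This is the analyticity obstruction of \citet{stef}.

\subsection*{Example 2: varying coefficients}

Let $d=q=1$, assume (C4), and take $m=a(z)+b(z)g(x)$. Here $a$ and $b$ are polynomials of degree at most $D$ with free coefficients, and $g$ is a known nonconstant entire function of exponential type, such as $x^2$ or $\sin x$. Suppose the true $b$ has exactly $k\ge1$ zeros in $[-1,1]$, all simple. The largest order to which a nonzero perturbation of $(a,b)$ can vanish at all of them is $\lfloor D/k\rfloor$. Hence
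\[
\kappa=\frac{(\alpha-\lfloor D/k\rfloor)_+}{2\alpha+1}.
\]
For $\alpha=3$ and quadratic coefficients, the exponent is $0$, $1/7$ or $2/7$ according as $b$ has no zero, one simple zero or two simple zeros in $[-1,1]$. For $\alpha=3$ and cubic coefficients, one simple zero does not suffice for a polynomial rate.

\subsection*{Example 3: a model nonlinear in the parameter}

Let $d=q=1$, assume (C4), and take $m=\beta_0+\beta_1z\sin(\beta_2x)$ on $\cB=[-2,2]\times[1/2,2]^2$. This is the sine model of \citet{lmw} with its amplitude scaled by $z$. The map $(\beta_1,\beta_2)\mapsto\beta_1\sin(\beta_2\,\cdot)$ is injective with injective derivative, and these functions vanish at $x=0$. Therefore
\[
s_\beta(z)\asymp|z|,\qquad\delta_{\beta\beta'}(z)\asymp|\beta_0'-\beta_0|+|z|(|\beta_1'-\beta_1|+|\beta_2'-\beta_2|).
\]
Theorem \ref{th:upper} and inequality \eqref{eq:layer} below, with $t=\{(\log n)/n\}^{1/(2\alpha+1)}$, give $t^3|\widetilde\beta-\beta|^2=O_p(t^{2\alpha+1})$. All three parameters are thus estimated at the rate $\{(\log n)/n\}^{(\alpha-1)/(2\alpha+1)}$. Theorem \ref{th:exp}(ii), applied with $\beta_2$ known, shows that the exponent is optimal.

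\section{Discussion}

Under (C1)--(C3), polynomially accurate information about $\beta$ comes from the values of the exact covariates at which the mismeasured covariates have almost no effect. This has a consequence for design. If $Z$ is a controllable dose that scales the effect of $X$, as in Example 3, doses close to zero change the attainable rate from logarithmic to polynomial. The gain depends on the parametric model, which carries information from that layer to the other values of $Z$.

Several questions remain. Outside the interaction model we have not determined the logarithmic factors, and when $\kappa=0$ Theorem \ref{th:exp} only excludes polynomial rates. Our estimators use $\Sigma$, $\alpha$ and the constants in the conditions, and we have not studied adaptation to them. Finally, the search in \eqref{eq:pilot} is polynomial in $n$ for fixed $p$ but expensive, and we have not examined finite-sample performance.

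\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

For densities $f_1,f_2$, let $H^2=\int(f_1^{1/2}-f_2^{1/2})^2$. Total variation distance is at most $H$, while $H^2$ is subadditive over products and at most the $L^1$ distance \citep[Section 2.4]{tsy}. Both of our laws will give $Z$ the distribution $Q$. It therefore suffices to construct, for each $z$, conditional laws obeying (C2) and (C3) such that the two conditional laws of $(W,Y)$ satisfy
\begin{equation}\label{eq:goal}
H^2\le\tfrac14\delta^2\,\one(s\le\lambda_n\delta^{1/\alpha})+n^{-2}.
\end{equation}
Here $s=s_\beta(z)$ and $\delta=\delta_{\beta\beta'}(z)$. The last assertion of the theorem then follows from the two-point argument, since the total variation distance is at most $1/2$.

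Write $m_0=m(\cdot,z,\beta)$, $m_1=m(\cdot,z,\beta')$ and $\Delta=m_1-m_0$. In this proof $h=\delta^{1/\alpha}$, which we may make as small as needed by decreasing $c_1$.

If $\delta=0$ or $s\le\lambda_nh$, let $X$ be uniform on $[0,1]^d$ and let $\epsilon$ be an independent normal variable with unit variance and $\tau$th quantile zero. The two laws of $(X,Y)$ have $H^2\le\delta^2/4$, and passing to $(W,Y)$ cannot increase $H^2$. From now on, assume that $\delta>0$ and $\rho=s/h>\lambda_n\ge1$.

\medskip\noindent\emph{Step 1: the two response distributions.}
Fix a smooth density $g$ with bounded derivatives such that $g=g_0$ is constant on $[-1,1]$, $g(e)\ge c\exp(-|e|)$, and its distribution function has $G(0)=\tau$. Steps 2 and 3 will specify a density $f$ for $X$ and a weight $0<\gamma(x)\le1$ such that, on the support of $f$,
\begin{equation}\label{eq:need}
|\gamma\Delta|\le C\delta,\qquad|\Delta|\le c_2h,
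\end{equation}
where $c_2$ is a small constant depending only on $g$. Define conditional distribution functions of $Y$ by
\begin{align*}
F_1(y\mid x)&=G[\gamma(x)\{y-m_1(x)\}],\\
F_0(y\mid x)&=F_1(y\mid x)+g_0\gamma(x)\Delta(x)\,\Theta\{y-m_0(x)\},
\end{align*}
where $\Theta(e)=\exp(-e^2/2)\cos(e/h)$. Clearly $F_1\{m_1(x)\mid x\}=\tau$. Since $G(-\gamma\Delta)=\tau-g_0\gamma\Delta$, also $F_0\{m_0(x)\mid x\}=\tau$.

At $y=m_0(x)+e$, the density of $F_1$ is at least $c\gamma\exp(-|e|)$, and $|\Theta'(e)|\le Ch^{-1}\exp(-|e|)$. For small $c_2$, \eqref{eq:need} thus gives $F_0'\ge F_1'/2>0$, so $F_0$ is a distribution function. For $1\le j\le\alpha$, the $j$th derivatives of $F_0$ and $F_1$ are bounded by $C+C\delta h^{-j}\le C$. Both densities are at least $g_0\gamma(x)/2$ at their $\tau$th quantiles.

We have $\Theta'=\operatorname{Re}k$ on $\R$, where $k(e)=-(e+\ii/h)\exp(-e^2/2-\ii e/h)$. The densities of $(W,Y)$ therefore differ by $g_0\operatorname{Re}D(w,y)$, where
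\[
D(w,y)=\int\varphi_\Sigma(w-x)f(x)\gamma(x)\Delta(x)\,k\{y-m_0(x)\}\,dx .
\]
We bound $\iint|D|$ by moving the contour in $x$. Taking moduli shows that, for $x,\xi\in\R^d$ and $\mu\in\mathbb C$,
\begin{align}
\int|\varphi_\Sigma(w-x-\ii\xi)|\,dw&=\exp(\xi\T\Sigma^{-1}\xi/2),\label{eq:phi}\\
\int|k(y-\mu)|\,dy&\le Ch^{-1}\exp\{-\operatorname{Im}\mu/(2h)\}\quad\text{if }0\le\operatorname{Im}\mu\le1/h.\label{eq:k}
\end{align}

\medskip\noindent\emph{Step 2: general $m$.}
The function $u=\{m_0-m_0(0)\}/s$ has $u(0)=0$ and $\|u\|=1$. Hence there are a rational point $x^\circ\in[0,1]^d$ and a vector $\nu$, equal to plus or minus the $l$th coordinate vector for some $l$, with $\partial_\nu u(x^\circ)>1/(2d)$. We take the first such pair in a fixed enumeration, which makes the construction measurable in $z$.

By (C1) and Cauchy's estimates, there is an $r\in(0,1)$, depending only on $K$ and $d$, such that $\operatorname{Re}\partial_\nu u(x+\ii v\nu)\ge1/(4d)$ for $x\in\mathcal X=x^\circ+[-r,r]^d$ and $0\le v\le r$. Integrating in $v$ and using $s\le K$, we obtain
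\begin{equation}\label{eq:im}
sv/(4d)\le\operatorname{Im}m_0(x+\ii v\nu)\le C\le1/h .
\end{equation}

Take $\gamma=1$, and take $f(x)$ proportional to $f_0(x_l-x_l^\circ)\one(x\in\mathcal X)$, where
\[
f_0(e)=\rho^{1/2}\int_{-r/2}^{r/2}\exp\{-\rho(e-e')^2\}\,de'.
\]
On $\R$ we have $f_0\le\pi^{1/2}$ and $\int_{-r}^rf_0\ge c$. Thus $f$ is bounded and has bounded support. Also $|\Delta|\le C\delta\le Ch^2$ on $\mathcal X$. So \eqref{eq:need}, (C2) and (C3) hold. The function $f_0$ is entire, and for real $e$ and $v$,
\[
|f_0(e+\ii v)|\le\pi^{1/2}\exp(\rho v^2),\qquad|f_0(\pm r+\ii v)|\le\rho^{1/2}\exp(\rho v^2-\rho r^2/4).
\]

Replace the segment of integration in $x_l$ by the other three sides of the rectangle of height $\eta=\min\{r/4,1/(16d)\}$ in the direction $\ii\nu$. On these sides $|\Delta|\le C\delta\le Ch$. By \eqref{eq:phi}--\eqref{eq:im}, the horizontal side contributes at most $C\exp\{\rho\eta^2-\rho\eta/(8d)\}$ to $\iint|D|$. The two vertical sides contribute at most $C\rho^{1/2}\exp(-3\rho r^2/16)$. Hence $\iint|D|\le C\exp(-c\rho)$. Since $\rho>C_1\log n$, this gives \eqref{eq:goal} for large $C_1$.

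\medskip\noindent\emph{Step 3: affine $m$.}
Now $m_0(x)=a+b\T x$ with $|b|\asymp s$, and $|\Delta(x)|\le C\delta(1+|x|)$ on $\mathbb C^d$. Take $\gamma(x)=\exp(-x\T x/2)$. Let $f$ be the $N(0,I)$ density conditioned on $|x|\le\eta\rho$. Here $\eta$ is a small constant, and $C_1$ is large enough that $\eta\rho\ge1$. Then $|\gamma\Delta|\le C\delta$, and on the support of $f$,
\[
|\Delta|\le C\delta\eta\rho=C\eta sh^{\alpha-1}\le c_2h .
\]
So \eqref{eq:need} and (C2) hold. Condition (C3) holds because $\gamma\ge\exp(-1/2)$ on the unit ball.

On its support, $f\gamma$ is a bounded constant times $\exp(-x\T x)$. Extending the integral that defines $D$ to all of $\R^d$ changes $\iint|D|$ by at most
\[
C\frac\delta h\int_{|x|>\eta\rho}(1+|x|)\exp(-|x|^2)\,dx\le C\exp(-c\rho^2).
\]
The extended integrand is entire and has Gaussian decay in the real directions. We may thus replace $x$ by $x+\ii\xi$ with $\xi=\eta b/h$. Then $\operatorname{Im}m_0=\eta|b|^2/h$, which is at most $1/h$ for small $\eta$. By \eqref{eq:phi} and \eqref{eq:k}, the extended integral has $L^1$ norm at most
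\[
C\frac\delta h\exp\Big(C|\xi|^2-\frac{\eta|b|^2}{2h^2}\Big)
=C\frac\delta h\exp\Big\{\Big(C\eta^2-\frac\eta2\Big)\frac{|b|^2}{h^2}\Big\}\le C\exp(-c\rho^2),
\]
again for small $\eta$. Now $\rho>C_1(\log n)^{1/2}$ suffices for \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

\noindent\emph{Step 1: nondegeneracy.}
Let $\mathcal U$ be the set of entire functions $u$ with $\|u\|=1$ and $|u(x)|\le K\exp(K|x|)$. By Montel's theorem, $\mathcal U$ is compact under locally uniform convergence. The real zeros of each member form a Lebesgue null set. Hence, for each $M$, the measure of $\{x\in\R^d:|x|\le M,\ |u(x)|<c\}$ tends to zero as $c\to0$, uniformly over $\mathcal U$. By (C2) and (C3), there is thus a $c>0$ with
\begin{equation}\label{eq:nondeg}
\pr\{|u(X)|\ge c,\ F'(0\mid X,Z)\ge1/L\mid Z=z\}\ge1/(2L)\qquad\text{for all }u\in\mathcal U.
\end{equation}
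We now drop the conditioning arguments of $F$. If $F'(0)\ge1/L$, then $F'(e)\ge1/(2L)$ for $|e|\le1/(2L^2)$. Also $e\{\tau-F(-e)\}\ge0$ for all $e$, and $\delta_{\beta\beta'}$ is bounded. Applying \eqref{eq:nondeg} to $\Delta_{\beta\beta'}/\delta_{\beta\beta'}$ gives a $c_0>0$ such that, for any two parameters,
\begin{equation}\label{eq:curv}
E[\Delta_{\beta\beta'}\{\tau-F(-\Delta_{\beta\beta'})\}\mid Z]\ge4c_0\,\delta_{\beta\beta'}(Z)^2 .
\end{equation}

\medskip\noindent\emph{Step 2: means and variances.}
Let $\beta$ be the true parameter and $\beta'$ any parameter. The function
\[
v\mapsto F\{m(0,Z,\beta')+vs_{\beta'}(Z)-m(X,Z,\beta)\}
\]
has $\alpha$th derivative bounded by $Ls_{\beta'}(Z)^\alpha$. The Lagrange remainder formula at $v=u_{\beta'}(X,Z)$ gives
\begin{equation}\label{eq:lag}
\big|E(\psi_{\beta'}\mid X,Z)-\tau+F(\Delta_{\beta\beta'})\big|\le Cs_{\beta'}(Z)^\alpha\exp(C|X|).
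\end{equation}

Choose $\beta_*\in\cB_n$ within $1/n$ of $\beta$. Replacing $\beta$ by $\beta_*$ inside $F$ in \eqref{eq:lag} adds an error of at most $Cn^{-1}\exp(K|X|)$. On the event in the definition of $T$, we have $\delta s^\alpha\le\lambda^\alpha\delta^2$. Thus \eqref{eq:cancel}, \eqref{eq:curv}, \eqref{eq:lag} and (C2) yield, for every $\beta'$,
\begin{align*}
ET_{\beta_*\beta'}&\le C_3\lambda^\alpha EJ_{\beta_*\beta'}+C/n,\\
ET_{\beta'\beta_*}&\ge(4c_0-C_3\lambda^\alpha)EJ_{\beta'\beta_*}-C/n,
\end{align*}
where $C_3$ does not depend on $\lambda$. Fix $\lambda$ so that $C_3\lambda^\alpha\le c_0$, and put $M(\beta')=E(J_{\beta_*\beta'}+J_{\beta'\beta_*})$. By (C1), each $T$ is bounded in absolute value by $CJ^{1/2}\exp(C|W|)$, with the corresponding $J$. Hence
\[
E\Lambda_{\beta_*\beta'}\le-c_0M(\beta')+C/n,\qquad\operatorname{var}(\Lambda_{\beta_*\beta'})\le CM(\beta').
\]

\medskip\noindent\emph{Step 3: the comparisons.}
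A block average exceeds its mean by more than two standard deviations with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-B/8)$. So with probability at least $1-1/n$, simultaneously for all $\beta'\in\cB_n$,
\[
\widehat\Lambda_{\beta_*\beta'}\le-c_0M(\beta')+\frac Cn+C\Big\{\frac{M(\beta')\log n}n\Big\}^{1/2}\le-\frac{c_0}2M(\beta')+\frac{C\log n}n .
\]
As $B$ is odd, $\widehat\Lambda$ is antisymmetric. On this event, \eqref{eq:pilot} gives
\[
\frac{c_0}2M(\widetilde\beta)-\frac{C\log n}n\le\widehat\Lambda_{\widetilde\beta\beta_*}\le\max_{\beta'}\widehat\Lambda_{\beta_*\beta'}\le\frac{C\log n}n .
\]
Therefore $I_\lambda(\beta_*,\widetilde\beta)\le C(\log n)/n$.

It remains to replace $\beta_*$ by $\beta$. Put $\lambda_0=\lambda/4$. By (C1), both $|s_{\beta_*}-s_\beta|$ and $|\delta_{\beta_*\widetilde\beta}-\delta_{\beta\widetilde\beta}|$ are at most $C/n$. The values of $z$ with $\delta_{\beta\widetilde\beta}<n^{-1/2}$ contribute at most $1/n$ to $I_{\lambda_0}(\beta,\widetilde\beta)$. At any other $z$ with $s_\beta\le\lambda_0\delta_{\beta\widetilde\beta}^{1/\alpha}$, we have for large $n$ that $\delta_{\beta_*\widetilde\beta}\ge\delta_{\beta\widetilde\beta}/2$ and $s_{\beta_*}\le\lambda\delta_{\beta_*\widetilde\beta}^{1/\alpha}$. Hence $I_{\lambda_0}(\beta,\widetilde\beta)\le4I_\lambda(\beta_*,\widetilde\beta)+1/n$. \qed

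\subsection{Proof of Theorem \ref{th:exp}}\label{app:exp}

Any $z$ excluded by the indicator in $I_{\lambda_0}(\beta,\beta')$ has $\delta_{\beta\beta'}<(s_\beta/\lambda_0)^\alpha$. So in every model, and for every $t>0$,
\begin{equation}\label{eq:layer}
E\{\delta_{\beta\beta'}^2\one(s_\beta\le t)\}\le I_{\lambda_0}(\beta,\beta')+(t/\lambda_0)^{2\alpha}Q(s_\beta\le t).
\end{equation}

(i) The claim is trivial if $\kappa=0$, so let $\kappa>0$. Put $\varepsilon_n=C_2(\log n)/n$. By Theorem \ref{th:upper}, it suffices to show that $\beta+v\in\cB$ and $I_{\lambda_0}(\beta,\beta+v)\le\varepsilon_n$ imply $|v|\le C\varepsilon_n^\kappa$.

Expand $v\T\phi(\cdot,z)=\sum_ja_{ij}(v)(z-z_i)^j$ near $z_i$. The coefficients lie in $L^2([0,1]^d)$ and are linear in $v$. Let $t_i=\varepsilon_n^{1/(2\alpha r_i+1)}$, and take an interval in $[-1,1]$ of length $t_i$ with endpoint $z_i$. On it $s_\beta\le Ct_i^{r_i}$. The argument for \eqref{eq:layer}, restricted to this interval, and (C4) show that the average of $\|v\T\phi(\cdot,z)\|^2$ over it is at most $Ct_i^{2\alpha r_i}$.

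Since $v$ is bounded, the terms with $j\ge\alpha r_i$ have total norm at most $Ct_i^{\alpha r_i}$ on the interval. Rescale the interval to $[0,1]$, where the Gram matrix of the monomials of degree below $\alpha r_i$ is positive definite. This gives
\[
\|a_{ij}(v)\|\le Ct_i^{\alpha r_i-j}=C\varepsilon_n^{(\alpha r_i-j)/(2\alpha r_i+1)},\qquad0\le j<\alpha r_i .
\]
By \eqref{eq:kappa}, the linear map sending $v$ to the coefficients $a_{ij}(v)$ with $(\alpha r_i-j)/(2\alpha r_i+1)\ge\kappa$ is injective. Hence $|v|\le C\varepsilon_n^\kappa$.

(ii) The expression minimized in \eqref{eq:kappa} takes finitely many values, so some unit vector $v$ attains the minimum. Write $j_i=j_i(v)$. Put $\beta_n=\beta+\varrho v$, where $\lambda_n^\alpha\varrho=c'n^{-\kappa}$, $\lambda_n=C_1\log n$ and $c'$ is small.

The inequality $s_\beta^\alpha\le\lambda_n^\alpha\delta_{\beta\beta_n}$ forces $s_\beta^\alpha\le Kc'$, so $z$ must lie near some $z_i$. For $z\ne z_i$ it then implies $|z-z_i|^{\alpha r_i-j_i}\le C\lambda_n^\alpha\varrho$. If $j_i\ge\alpha r_i$, this is impossible for small $c'$. Otherwise, the neighborhood of $z_i$ contributes to $I_{\lambda_n}(\beta,\beta_n)$ at most
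\[
C\varrho^2(\lambda_n^\alpha\varrho)^{(2j_i+1)/(\alpha r_i-j_i)}\le C(c'n^{-\kappa})^{(2\alpha r_i+1)/(\alpha r_i-j_i)}\le Cc'^2/n .
\]
The last step uses $\kappa\ge(\alpha r_i-j_i)/(2\alpha r_i+1)$. For small $c'$ the total is at most $1/(2n)$, and Theorem \ref{th:lower} applies. \qed

\subsection{Proof of Theorem \ref{th:int}}\label{app:int}

All bounds below are uniform over $\beta\in\cB_0$ and $P\in\cP(\beta)$. We take $K$ large enough that the growth bound in (C1) holds for every affine function.

\medskip\noindent\emph{Step 1: coordinates on the flat layer.}
By (C5) and compactness, the $d$ singular values of $\Gamma$ are bounded away from zero, and $z_0$ can be chosen at distance at least $c$ from the boundary of the cube. Let the rows of $\Pi$ form an orthonormal basis of the null space of $\Gamma$; this block is absent if $q=d$. Define
\[
\zeta(z)=\big(1,\ b(z)\T/t,\ (z-z_0)\T\Pi\T\big)\T=H_t\bar z .
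\]
The matrix $H_t$ is invertible and $|H_t|\le C/t$. The affine map $z\mapsto(b(z),\Pi(z-z_0))$ and its inverse have bounded derivatives. For small $t$, the set $\{|b(z)|\le t/2,\ |\Pi(z-z_0)|\le c/2\}$ lies in the cube. By (C4),
\begin{equation}\label{eq:geom}
\begin{gathered}
|\zeta(z)|\le C\{1+|b(z)|/t\},\qquad Q(|b|\le2t)\le Ct^d,\\
E[\zeta^{\otimes2}\one\{|b(Z)|\le t/2\}]\ge ct^dI .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound.}
Take $\eta_n=1$ and $\lambda_n=C_1(\log n)^{1/2}$. Then
\[
\varrho_n=(nt^{d+2})^{-1/2},\qquad\lambda_n^\alpha\varrho_n=C_1^\alpha t^{\alpha-1}.
\]
Fix an interior point $\beta$ of $\cB_0$. Define $v\ne0$ by $v\T(\bar x\otimes\bar z)=x_1b_1(z)$, where $b_1(z)$ is the first coordinate of $b(z)$. For $\beta'=\beta+c'\varrho_nv$ we have $\delta_{\beta\beta'}(z)\le c'\varrho_n|b(z)|$. Hence $s_\beta\le\lambda_n\delta_{\beta\beta'}^{1/\alpha}$ implies $|b(z)|^{\alpha-1}\le Cc't^{\alpha-1}$. For small $c'$, it follows that
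\[
I_{\lambda_n}(\beta,\beta')\le c'^2\varrho_n^2t^2Q(|b|\le t)\le1/(2n).
\]
Theorem \ref{th:lower} proves (i).

\medskip\noindent\emph{Step 3: the preliminary estimator.}
Now let $\eta_n\in[1/\log n,1]$. Reparametrize by $\beta=(I\otimes H_t\T)\theta$, so that $m=\theta\T(\bar x\otimes\zeta)$, and define $\widetilde\theta$ and $\widehat\theta$ likewise. With probability at least $1-1/n_1$, Theorem \ref{th:upper} gives $I_{\lambda_0}(\beta,\widetilde\beta)\le C(\log n)^2/n$. We condition on a first subsample for which this holds. By \eqref{eq:layer}, \eqref{eq:geom} and $s_\beta\asymp|b|$,
\[
ct^d|\widetilde\theta-\theta|^2\le C(\log n)^2/n+Ct^{2\alpha+d}\le t^{2\alpha+d}(\log n)^C .
\]
Since $t$ decays polynomially, $|\widetilde\theta-\theta|\le t^{\alpha-1/4}$ for large $n$. By \eqref{eq:geom}, $|\widetilde b(z)-b(z)|=o\{t+|b(z)|\}$ uniformly in $z$. Thus
\[
\{|b|\le t/2\}\subset\cT\subset\{|b|\le2t\}.
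\]
In particular, $\zeta$ is bounded on $\cT$. The expected number of retained observations is $N=(n-n_1)Q(\cT)\asymp nt^d$, and for large $n$,
\begin{equation}\label{eq:sizes}
N^{1/2}h^\alpha\asymp\eta_n^{\alpha+d/2},\qquad N^{1/2}|\widetilde\theta-\theta|\le t^{-1/3},\qquad(Nt)^{-1/2}\le t .
\end{equation}

The estimator and its sandwich matrix are equivariant under the reparametrization. We therefore replace $\bar Z$ by $\zeta=\zeta(Z)$ in $S$, $\widehat A$ and $\widehat\Omega$. Put
\begin{align*}
A&=E\{F'(0\mid X,Z)(\bar X\otimes\zeta)^{\otimes2}\mid Z\in\cT\},\\
\Omega&=\tau(1-\tau)E\{(\bar W\otimes\zeta)^{\otimes2}\mid Z\in\cT\}.
\end{align*}
By \eqref{eq:nondeg} for affine functions, \eqref{eq:geom} and (C2), the eigenvalues of both matrices lie in $[c,C]$.

\medskip\noindent\emph{Step 4: the mean of the score.}
For $\rho\ge0$, let
\[
k_\rho(y)=\frac1{2\pi}\int\exp(\ii\omega y+\rho^2\omega^2/2)\chi(\omega)\,d\omega .
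\]
This is an even Schwartz function with integral one, and $\Psi_\sigma(e)=\tau-1+\int_{-\infty}^{e/h}k_{\sigma/h}$. All moments of $k_0$ of positive order vanish. With $\Delta=(\widetilde\theta-\theta)\T(\bar X\otimes\zeta)$, Taylor's theorem and (C3) give
\[
E\{\Psi_0(\epsilon-\Delta)\mid X,Z\}=\tau-\int F(\Delta+hy)k_0(y)\,dy=-F'(0)\Delta+O(\Delta^2+h^\alpha).
\]
The function $\Psi_0$ is entire of exponential type, so \eqref{eq:cancel} applies. It yields
\begin{equation}\label{eq:mean}
E(S\mid Z\in\cT)=-A(\widetilde\theta-\theta)+O(|\widetilde\theta-\theta|^2+h^\alpha).
\end{equation}

\medskip\noindent\emph{Step 5: the fluctuation of the score.}
On $\cT$, the ratio $\rho=\sigma/h$ satisfies $\rho^2\le(\log n)/\{5(2\alpha+d)\}$. Hence $\exp(\rho^2/2)\le t^{-1/8}$ for large $n$. Three integrations by parts give
\[
|k_\rho(y)|\le C(1+\rho)^6\exp(\rho^2/2)(1+|y|)^{-3}\le t^{-1/6}(1+|y|)^{-3}.
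\]
Consequently, both $|\Psi_\sigma(e)-\tau+\one(e<0)|$ and $h|\Psi_\sigma'(e)|$ are at most $t^{-1/6}(1+|e|/h)^{-2}$. Given $(X,U,Z)$, the residual $R$ has density at most $L$. Therefore, on $\cT$,
\begin{align*}
E[\{\Psi_\sigma(R)-\tau+\one(R<0)\}^2\mid X,U,Z]&\le Ct^{-1/3}h,\\
E\{|\Sigma\widetilde b(Z)|^2\Psi_\sigma'(R)^2\mid X,U,Z\}&\le Ct^{5/3}/h,\\
\pr\{\one(R<0)\ne\one(\epsilon<0)\mid X,U,Z\}&\le L|R-\epsilon|\le Ct(1+|X|+|U|).
\end{align*}
The last line uses $R-\epsilon=-\Delta-\widetilde b(Z)\T\Sigma^{1/2}U$. Let $S^0=\{\tau-\one(\epsilon<0)\}\bar W\otimes\zeta$. The three bounds and (C2) imply
\begin{equation}\label{eq:l2}
E(|S-S^0|^2\mid Z\in\cT)\to0 .
\end{equation}
Given $Z\in\cT$, the vector $S^0$ has mean zero, covariance $\Omega$ and bounded fourth moments.

\medskip\noindent\emph{Step 6: conclusion.}
We have $E(\bar W^{\otimes2}-\bar\Sigma\mid X,Y,Z)=\bar X^{\otimes2}$. On $\cT$, also $|Y-\widetilde a(Z)-\epsilon|\le Ct(1+|X|)$. Since $F'$ is Lipschitz, $E\widehat A/N=A+O(t)$. Each entry of $\widehat A/N$ has variance $O\{(Nt)^{-1}\}$. By \eqref{eq:sizes}, $\widehat A/N=A+O_p(t)$. Chebyshev's inequality also gives $\widehat\Omega/N=\Omega+o_p(1)$.

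By \eqref{eq:sizes}--\eqref{eq:l2},
\[
N^{-1/2}\sum\nolimits_\cT S_i=N^{-1/2}\sum\nolimits_\cT S_i^0-N^{1/2}A(\widetilde\theta-\theta)+O(\eta_n^{\alpha+d/2})+o_p(1).
\]
Moreover $N^{1/2}\{I-(\widehat A/N)^{-1}A\}(\widetilde\theta-\theta)=O_p(t^{2/3})$. Hence
\[
N^{1/2}(\widehat\theta-\theta)=A^{-1}N^{-1/2}\sum\nolimits_\cT S_i^0+O_p(\eta_n^{\alpha+d/2})+o_p(1).
\]
The right side is $O_p(1)$. Since $|H_t|\le C/t$, we obtain $|\widehat\beta-\beta|=O_p\{(nt^{d+2})^{-1/2}\}$, which proves (ii).

If $\eta_n\to0$, both remainders vanish. Lyapunov's theorem applies along any sequence of laws and any sequence of unit vectors, in particular the normalized vectors $(I\otimes H_t)v$. With the expansions of $\widehat A$ and $\widehat\Omega$, it gives the normal limit in (iii), uniformly. The denominator there is $O_p(N^{-1/2}/t)=O_p(\eta_n^{-(d+2)/2}\varrho_n)$. \qed

\begin{thebibliography}{99}

\bibitem[Baraud et~al.(2017)]{bbs}
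Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.

\bibitem[Carroll and Hall(1988)]{ch}
Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association} 83, 1184--1186.

\bibitem[Chesher(2017)]{chesher}
Chesher, A. (2017). Understanding the effect of measurement error on quantile regressions. \emph{Journal of Econometrics} 200, 223--237.

\bibitem[Dattner et~al.(2016)]{drt}
Dattner, I., Rei{\ss}, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22, 143--192.

\bibitem[Delaigle and Meister(2008)]{dm}
Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. \emph{Bernoulli} 14, 562--579.

\bibitem[Evdokimov and Zeleneev(2023)]{ez}
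Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

\bibitem[Fan(1991)]{fan}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.

\bibitem[Firpo et~al.(2017)]{firpo}
Firpo, S., Galvao, A. F. and Song, S. (2017). Measurement errors in quantile regression models. \emph{Journal of Econometrics} 198, 146--164.

\bibitem[Graham and Powell(2012)]{gp}
Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.

\bibitem[Hall and Lahiri(2008)]{hl}
Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Annals of Statistics} 36, 2110--2134.

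\bibitem[He and Liang(2000)]{he}
He, X. and Liang, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. \emph{Statistica Sinica} 10, 129--140.

\bibitem[Khan and Tamer(2010)]{kt}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

\bibitem[Lecu\'e and Lerasle(2020)]{ll}
Lecu\'e, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. \emph{Annals of Statistics} 48, 906--931.

\bibitem[Li et~al.(2026)]{lmw}
Li, M., Ma, Y. and Wang, L. (2026). Quantile regression with measurement errors. arXiv:2607.00188.

\bibitem[Stefanski(1989)]{stef}
Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18, 4335--4358.

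\bibitem[Tsybakov(2009)]{tsy}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Wang et~al.(2012)]{wsz}
Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika} 99, 405--421.

\bibitem[Wei and Carroll(2009)]{wei}
Wei, Y. and Carroll, R. J. (2009). Quantile regression with measurement error. \emph{Journal of the American Statistical Association} 104, 1129--1143.

\end{thebibliography}
\end{document}
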